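\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{H_{\max}}
\newcommand{\lag}{\mathrm{lag}}

\title{Memoryless Comparison-Based Search:\\ From $H\cdot H_{\max}$ to $H\log H_{\max}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In content search through comparisons, a user looks for a target by repeatedly saying which of two objects is closer to it: the best one so far, or a new proposal. A policy is memoryless if its proposals depend only on the best object so far. Karbasi, Ioannidis and Massouli\'e gave a memoryless policy of expected cost at most $6c^3H\Hm$, where $c$, $H$ and $\Hm$ are the doubling constant, entropy and max-entropy of the target distribution. Later algorithms removed the factor $\Hm$, but they rely on the history of the search.

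We show that, without any history, $\Hm$ can be replaced by its logarithm and by nothing smaller. Our policy has cost $O(H\log\Hm)$ for bounded $c$, for every demand and however the user resolves ties. For general $c$ and $H\ge\log c$, it improves the earlier bound by a factor of order at least $c\log^2c$. Our lower bound holds for all memoryless policies. It matches the dependence on both $H$ and $\Hm$, and leaves a gap of $O(c^2)$. The same construction improves the bound for small-world networks with one shortcut per object. When local edges are short, greedy forwarding also takes $O(H\log\Hm)$ hops.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper is about searching a database through comparisons without keeping a record of the search. A user has a target in mind that she can recognize but cannot describe, such as a face or a piece of music. She holds a current object, the database proposes another, and she keeps the one closer to her target. The search ends when she holds the target.

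In a \emph{memoryless} policy, every object $x$ carries a fixed distribution from which proposals are drawn while $x$ is current. The database then needs no state for each user. The same distributions can also be used to give each object one shortcut edge, which produces a small-world network in the sense of Kleinberg~\cite{kleinberg}.

Karbasi, Ioannidis and Massouli\'e~\cite{kim} studied both problems when the target is drawn from an arbitrary distribution $\mu$. Their main result, Theorems~2 and~3 of~\cite{kim}, bounds the expected cost of each by
\begin{equation}\label{old}
6\,c^3\,H\,\Hm ,
\end{equation}
where $c$ is the doubling constant of $\mu$, $H$ its entropy and $\Hm$ its max-entropy. The factor $\Hm$ arises because the policy does not know how far away the target is, and so spreads its proposals over all scales. This factor can be arbitrarily larger than $H$, since it is determined by the least popular object.

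We ask how much of this factor is really due to the lack of memory. The paper makes the following contributions.
\begin{itemize}
\item For small-world design with arbitrary local edges, we reduce the coefficient $c^3$ in \eqref{old} to $O(c^2/\log^2c)$ when $H\ge\log c$ (Theorem~\ref{th:sw}).
\item Our main result is a memoryless search policy that retains this gain and depends only logarithmically on $\Hm$ (Theorem~\ref{th:search}). For bounded $c$ and uniform demand on $n$ objects, the cost drops from $O(\log^2n)$ to $O(\log n\log\log n)$.
\item We prove that the factor $\log\Hm$ is necessary for memoryless search (Theorem~\ref{th:lower}).
\item We extend the logarithmic dependence to small-world networks with short local edges. These include grids and all connected unweighted graphs with their shortest-path metric (Theorem~\ref{th:short}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:def} and~\ref{sec:problem} fix the notation and the two problems. Section~\ref{sec:main} states the results, and Section~\ref{sec:analysis} proves them. Section~\ref{sec:ext} treats short local edges, and Section~\ref{sec:conc} lists what remains open.

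\section{Related Work}\label{sec:related}

Search with a comparison oracle goes back to Goyal, Lifshits and Sch\"utze~\cite{gls}, and was developed in~\cite{lz,tschopp} without a prior on the target. The prior was introduced in~\cite{kim}, which proves \eqref{old} and a lower bound of $\Omega(cH/\log c)$ for all policies. The same authors later obtained costs $O(c^5H)$~\cite{hot} and, using only rank information, $4c^6(1+H)$~\cite{ranknets}. Kazemi \emph{et al.}~\cite{weak} gave bounds linear in $H$ for oracles that may abstain. All these later algorithms maintain a shrinking set of candidate targets. For memoryless policies under a general demand, \eqref{old} is the best earlier bound known to us.

For uniform demand on a line, Dietzfelbinger, Rowe, Wegener and Woelfel~\cite{blind} showed that a search using the same step distribution at every point needs $\Omega(\log^2n)$ steps. In network design, this barrier can be avoided by assigning different scales to different nodes. This is the idea behind Viceroy~\cite{viceroy} and Papillon~\cite{papillon} on the ring. Flammini \emph{et al.}~\cite{flammini} gave deterministic constructions with logarithmic routing time on paths, trees and grids. Doerr and Lengler~\cite{dl} store the state of a memory-restricted algorithm in its current search point.

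We borrow the idea of assigning scales to objects. In our setting the metric and the demand are arbitrary, and the user may accept a proposal that makes no real progress. The scale assigned to the current object can therefore be wrong. Both our upper and our lower bound concern the cost of correcting such errors.

Several other tools are taken from earlier work. Sampling from balls of prescribed mass appears in Karger and Ruhl~\cite{kr}. Our nets come from the Vitali covering argument and are close to the rank nets of~\cite{ranknets}. The division of a search into phases follows~\cite{kleinberg,kim}. Our lower bound uses a space of words, as does the one in~\cite{kim}, but with a different alphabet and argument.

\section{Definitions and Notation}\label{sec:def}

We write $\log$ for the binary logarithm and $u^+=\max(u,0)$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, unless we say that $c$ is bounded.

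\subsection{Objects and Demand}

The objects form a finite metric space $(\Nn,d)$, with closed balls $B_x(R)=\{y\in\Nn:d(x,y)\le R\}$. The \emph{demand} $\lambda$ is a distribution on pairs $(s,t)$ of a source and a target, which may be dependent. Its second marginal is $\mu$. The support of $\mu$ is the set of targets $\Tt$, and we assume $|\Tt|\ge2$.

\subsection{Entropy and Doubling Constant}

The entropy and max-entropy of $\mu$ are
\[
H=\sum_{t\in\Tt}\mu(t)\log\frac1{\mu(t)},\qquad \Hm=\max_{t\in\Tt}\log\frac1{\mu(t)}.
\]
The \emph{doubling constant} $c$ is the least number such that $\mu(B_t(2R))\le c\,\mu(B_t(R))$ for all $t\in\Tt$ and $R\ge0$. Nothing is assumed about balls centered outside $\Tt$. We have
\begin{equation}\label{basic}
2\le c\le 2^{\Hm},\qquad H\ge 1/c .
\end{equation}
For $c\ge2$, take a lightest target and let $2R$ be its distance to the nearest other target. The bound $c\le2^{\Hm}$ is immediate. Finally, let $x$ be a heaviest target and $y$ another target. Then $\mu(x)\le c\,\mu(B_y(d(x,y)/2))\le c(1-\mu(x))$, so $H\ge\log(1+1/c)\ge1/c$.

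It is convenient to measure information in base $c$. Put
\[
k(t)=\Big\lceil\log_c\frac1{\mu(t)}\Big\rceil,\qquad \bar k=\sum_{t\in\Tt}\mu(t)k(t),\qquad K=\max_{t\in\Tt}k(t).
\]
Then $k(t)\ge1$, and by \eqref{basic},
\begin{equation}\label{kK}
\bar k\le 1+\frac H{\log c},\qquad K\le\frac{2\Hm}{\log c}.
\end{equation}

\subsection{Radii and Levels}

For $x\in\Nn$, let $\rho_0(x)=\infty$, and for $j\ge1$ let
\[
\rho_j(x)=\min\{R\ge0:\mu(B_x(R))\ge c^{-j}\}.
\]
Let $U_j(x)=\{y:d(x,y)<\rho_j(x)\}$. The radii are nonincreasing in $j$, and
\begin{align}
\mu(U_j(x))&\le c^{-j}, \label{mass}\\
\rho_j(x)&\le\rho_j(y)+d(x,y), \label{lip}\\
\rho_{j+1}(t)&\le\rho_j(t)/2\qquad(t\in\Tt). \label{halve}
\end{align}
These follow from minimality, the triangle inequality and doubling, respectively.

The \emph{level} of an object $x\ne t$ with respect to a target $t$ is
\[
i_t(x)=\max\{i\ge0:3d(x,t)<\rho_i(t)\}.
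\]
Since $\rho_{k(t)}(t)=0$, the level lies in $\{0,\dots,k(t)-1\}$. It cannot decrease unless $d(x,t)$ increases.

\subsection{Nets}

For $j\ge1$, scan the targets in order of nondecreasing $\rho_j$. Keep $y$ if $B_y(\rho_j(y))$ is disjoint from the corresponding balls of the targets already kept. The kept targets form the \emph{net} $\Rr_j$. Let $\pi_j(y)=y$ if $y$ is kept. Otherwise let $\pi_j(y)$ be an earlier kept target whose ball meets that of $y$. Then
\begin{equation}\label{net}
|\Rr_j|\le c^j,\qquad d(y,\pi_j(y))\le2\rho_j(y)\quad(y\in\Tt).
\end{equation}

\section{Problem Statement}\label{sec:problem}

Both problems are those of~\cite{kim}. The designer is given $(\Nn,d)$ and the demand, and chooses a distribution $\ell_x$ on $\Nn$ for each object $x$.

\subsection{Memoryless Content Search}

The search starts at $s$. While the current object $x$ differs from $t$, a proposal $z$ is drawn from $\ell_x$ with fresh randomness. The \emph{oracle} returns whichever of $x$ and $z$ is closer to $t$, and that object becomes current. As in~\cite{kim}, it may return either one when $d(x,t)=d(z,t)$. Our upper bound allows this choice to depend on the target, the policy and the past. The cost is the number of proposals, and $\bar C_{\mathcal F}$ is its expectation for $(s,t)\sim\lambda$.

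\subsection{Small-World Network Design}

We are also given a set of directed \emph{local edges}. For all distinct $x,t$, some local edge leads from $x$ to an object strictly closer to $t$. Each object $x$ independently receives one \emph{shortcut}, whose endpoint has law $\ell_x$; loops and duplicate edges are discarded. \emph{Greedy forwarding} repeatedly moves a message to an out-neighbor closest to $t$. Ties may be broken by any rule that does not inspect the shortcuts of unvisited objects. We write $\bar C_{\mathcal S}$ for the expected number of hops.

\section{Main Results}\label{sec:main}

All our distributions $\ell_x$ are mixtures of the following experiments. For $0\le j<K$, a \emph{probe of order $j$ at $x$} draws a target $y$ by one of two rules, each used with probability $1/2$:
\begin{enumerate}
\item[(a)] Draw each $y\in U_j(x)$ with probability $c^j\mu(y)$, and draw nothing with the remaining probability.
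\item[(b)] Choose $R$ uniformly in $[0,4\rho_{j+1}(x)]$ and draw $y$ from $\mu$ conditioned on $B_x(R)$. Draw nothing if this ball has mass zero.
\end{enumerate}
The probe returns $\pi_{j+9}(y)$, or $x$ itself if nothing was drawn. Put
\[
Q=128c^2 .
\]
We will see that a probe whose order equals the current level makes progress with probability at least $1/Q$. Guessing the level uniformly already improves \eqref{old}.

\begin{theorem}\label{th:sw}
Let $\ell_x$ be the law of a probe at $x$ whose order is uniform on $\{0,\dots,K-1\}$. For every demand and every set of local edges,
\[
\bar C_{\mathcal S}\le512\,c^2\,\bar k\,K=O\Big(c^2\Big(1+\frac H{\log c}\Big)\frac{\Hm}{\log c}\Big).
\]
\end{theorem}

The proof is in Section~\ref{pf:sw}. To do better, we let the identity of the current object suggest the level. The \emph{label} of $x\in\Nn$ is
\[
L(x)=\min\big(\{a\ge0:x\in\Rr_{a+9}\}\cup\{K\}\big).
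\]
A probe of order $j$ at $x$ thus returns either $x$ or an object of label at most $j$. Let $A\ge200$ be a sufficiently large absolute constant, and set
\begin{equation}\label{params}
\Lambda=\ln\Big(1+\frac KQ\Big),\qquad W=\lceil AQ\Lambda\rceil,\qquad q=\frac1{4W},\qquad\gamma=\frac32 .
\end{equation}
Since $Q\Lambda\ge1/2$, we have $100\le W=O(Q\Lambda)$. Given a function $f:\Nn\to[0,K]$, define for $0\le j<K$ the weights
\begin{equation}\label{weights}
w_x(j)=\begin{cases}
q\,\gamma^{-(j-f(x))^+}&\text{if } j>f(x)-W,\\[1mm]
\dfrac1{4\Lambda(Q+j+1)}&\text{if } j\le f(x)-W.
\end{cases}
\end{equation}
The weights of the first kind sum to at most $q(W+3)\le1/2$. Those of the second kind sum to at most $1/4$. For content search we take $f=L$.

The policy spreads its effort over the $W$ orders up to the label. It rarely tries a higher order, so the label advances slowly. If the label gets ahead of the true level, there is then time to correct it before the level leaves the window. The weights of the second kind rescue the search when this correction fails.

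\begin{algorithm}[t]
\caption{Memoryless search with labels}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The oracle, a source $s$, and the weights \eqref{weights} with $f=L$.
\STATE $x\gets s$
\WHILE{$x$ is not the target}
\STATE Choose order $j$ with probability $w_x(j)$, and let $z$ be the result of a probe of order $j$ at $x$. With the remaining probability let $z=x$.
\STATE Submit $x$ and $z$ to the oracle, and let $x$ be its answer.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:search}
For every demand and every way of resolving ties, the memoryless policy of Algorithm~\ref{alg} satisfies
\[
\bar C_{\mathcal F}=O\bigg(c^4\Big(1+\frac H{\log c}\Big)\log\Big(1+\frac{\Hm}{c^2\log c}\Big)\bigg).
\]
\end{theorem}

The proof is in Section~\ref{pf:search}. For bounded $c$ the cost is $O(H\log(1+\Hm))$. The factor $c^4$ does not make the bound worse than \eqref{old} in any regime. Indeed, $\ln(1+u)\le u$ shows that it is at most of the order of the bound in Theorem~\ref{th:sw}. By \eqref{basic} it is therefore always $O(c^3H\Hm)$, and for $H\ge\log c$ it is smaller than \eqref{old} by a factor $\Omega(c\log^2c)$.

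One might hope to remove $\Hm$ altogether, as~\cite{hot,ranknets} do by using the history. The next theorem rules this out.

\begin{theorem}\label{th:lower}
For all integers $D\ge3$ and $1\le K_0\le K_1$, there are a finite metric space and a target distribution with
\[
D<c\le4D,\qquad H=\Theta(K_0\log c),\qquad \Hm=\Theta(K_1\log c)
\]
that have the following property. For every memoryless policy and every source chosen independently of the target, there is a deterministic oracle for which
\[
\bar C_{\mathcal F}\ge\frac{D^2K_0}{448}\ln\Big(1+\frac{K_1}8\Big)=\Omega\bigg(c^2\,\frac H{\log c}\,\log\Big(1+\frac{\Hm}{\log c}\Big)\bigg).
\]
\end{theorem}

The proof is in Section~\ref{pf:lower}. Theorem~\ref{th:search} is thus optimal within a factor $O(c^2)$, whatever the ratio of $\Hm$ to $H$. In particular, under any fixed bound $c\le c_0$ with $c_0\ge12$, the worst-case cost of memoryless search has order exactly $H\log(1+\Hm)$.

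\section{Analysis}\label{sec:analysis}

This section proves Theorems~\ref{th:sw}, \ref{th:search} and~\ref{th:lower}, in that order.

\subsection{Proof of Theorem~\ref{th:sw}}\label{pf:sw}

Fix a target $t$ and an object $x\ne t$. Write $i=i_t(x)$, $\Delta=d(x,t)$ and $\rho=\rho_{i+1}(t)$, so that $\rho\le3\Delta<\rho_i(t)$. A probe at $x$ is a \emph{hit} if it has order $i$ and the drawn target $y$ lies in
\[
G=B_t\big(\min\{\rho/2,\,3\Delta/4\}\big).
\]

\begin{lemma}\label{lem:hit}
A probe of order $i$ at $x$ is a hit with probability at least $1/Q$. The object $z$ returned by a hit is strictly closer to $t$ than $x$, and $d(z,t)\le\Delta-\rho/16$. In both content search and greedy forwarding, at most four hits occur at each level.
\end{lemma}

\begin{IEEEproof}
Suppose first that $\Delta>2\rho/3$. Then $G=B_t(\rho/2)$, so $\mu(G)\ge c^{-i-2}$. Every $y\in G$ has $d(x,y)<2\Delta$, while $\rho_i(x)\ge\rho_i(t)-\Delta>2\Delta$ by \eqref{lip}. Hence $G\subseteq U_i(x)$, and rule (a) draws from $G$ with probability at least $c^{-2}$.

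Suppose next that $\rho/3\le\Delta\le2\rho/3$. Then $G=B_t(3\Delta/4)$, and \eqref{lip} gives $\Delta/2\le\rho_{i+1}(x)\le4\Delta$. Rule (b) therefore chooses $R\in[7\Delta/4,2\Delta]$ with probability at least $1/64$. For such $R$,
\[
G\subseteq B_x(R)\subseteq B_t(3\Delta),\qquad \mu(B_t(3\Delta))\le c^2\mu(G).
\]
Each rule is used with probability $1/2$, so the first claim holds in both cases.

Now let $y\in G$ be a target and $z=\pi_{i+9}(y)$. By \eqref{net}, \eqref{halve} and \eqref{lip},
\[
d(y,z)\le2^{-7}\rho_{i+1}(y)\le2^{-7}\cdot\tfrac32\rho\le\rho/64 .
\]
If $\rho=0$, then $z=t$. Otherwise, since $3\Delta/4\le\Delta-\rho/12$,
\[
d(z,t)\le\min\{33\rho/64,\ \Delta-\rho/16\}.
\]
In both processes the distance to $t$ never increases, and after a hit it is at most $d(z,t)$. After four hits at level $i$ it is at most $33\rho/64-3\rho/16<\rho/3$, so the process has left level $i$.
\end{IEEEproof}

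We will repeatedly use the following observation. Suppose that some steps are \emph{marked}, according to the past, and that each marked step is a hit with conditional probability at least $p$. Summing over the steps gives
\begin{equation}\label{wait}
\E[\text{number of marked steps}]\le p^{-1}\,\E[\text{number of marked hits}].
\end{equation}

Greedy forwarding never revisits an object, so we may draw each shortcut when the message reaches its origin. Every hop is then a hit with conditional probability at least $1/(QK)$. There are at most $4k(t)$ hits, so the expected number of hops is at most $4QKk(t)$. Averaging over the demand proves Theorem~\ref{th:sw}.

\subsection{Proof of Theorem~\ref{th:search}}\label{pf:search}

The label can be wrong in two directions. We first show that, for a typical target, it is not far below the level. Let $P_a=\mu(\{t\in\Tt:k(t)>a\})$, so that $\sum_{a\ge0}P_a=\bar k$.

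\begin{lemma}\label{lem:count}
For $0\le a<K$, at most $c^{a+9}P_a$ objects have label $a$.
\end{lemma}

\begin{IEEEproof}
For $a=0$ this follows from \eqref{net}, as $P_0=1$. Let $a\ge1$, $j=a+9$ and $L(y)=a$, so that $y\in\Rr_j\setminus\Rr_{j-1}$. All targets with $\rho_{j-1}=0$ belong to $\Rr_{j-1}$. Hence $\rho_{j-1}(y)>0$, and $\rho_j(y)<\rho_{j-1}(y)$ by \eqref{halve}. The ball $B_y(\rho_j(y))$ therefore has mass less than $c^{1-j}$, so every target $t$ in it has $k(t)>a$. These balls are disjoint, and each has mass at least $c^{-j}$.
\end{IEEEproof}

For $0\le i<k(t)$, let $\lag_i(t)$ be the largest integer $m\ge1$ for which there are an object $y$ and an integer $l\ge0$ with
\begin{equation}\label{lagdef}
L(y)=i-m-l,\qquad d(y,t)<(l+\tfrac13)\rho_i(t).
\end{equation}
Put $\lag_i(t)=0$ if there is no such $m$. Taking $y=x$ and $l=0$ shows that
\begin{equation}\label{lagx}
i-L(x)\le\lag_i(t)\quad\text{whenever } i_t(x)=i .
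\end{equation}
The values $l>0$ will be needed in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:lag}
We have $\sum_{t\in\Tt}\mu(t)\sum_{i<k(t)}\gamma^{\lag_i(t)}=O(\bar k)$.
\end{lemma}

\begin{IEEEproof}
Suppose that \eqref{lagdef} holds, and let $h=\lceil\log(2l+1)\rceil$. Then $h\le l+1\le i$ and $h\le l/2+2$. By \eqref{halve},
\[
\rho_{i-h}(t)\ge(2l+1)\rho_i(t)>2d(y,t),
\]
so $t\in U_{i-h}(y)$ by \eqref{lip}. For fixed $i,m,l$, Lemma~\ref{lem:count} and \eqref{mass} show that the targets satisfying \eqref{lagdef} for some $y$ have mass at most
\[
c^{i-m-l+9}P_{i-m-l}\cdot c^{h-i}\le c^{11-m-l/2}P_{i-m-l}.
\]
Summing over $i$ and then over $l$, and using $c\ge2$, we obtain
\[
\sum_i\mu(\{t:k(t)>i,\ \lag_i(t)=m\})\le4c^{11-m}\bar k .
\]
The sum in the lemma is therefore at most $\gamma^{11}\bar k+4\bar k\sum_{m\ge12}\gamma^m2^{11-m}$. This is $O(\bar k)$ because $\gamma<2$.
\end{IEEEproof}

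We turn to labels that are too large. Fix $s$ and $t$. The search is \emph{lost} at $x\ne t$ if $f(x)\ge i_t(x)+W$. Although $f=L$ here, the next proof uses only that $f\le L$, and does not need $f$ to be integer-valued.

\begin{lemma}\label{lem:escape}
Condition on any history that ends at an object $x\neq t$ with $f(x)\le i_t(x)$. The probability that the search gets lost before its next hit is at most $Q/(Q+K)$.
\end{lemma}

\begin{IEEEproof}
Let $\theta=1/(AQ)$ and $g(x)=(f(x)-i_t(x))^+$. Let $Y$ be $e^{\theta g}$ evaluated at the current object. We set $Y$ to zero at a hit or on reaching $t$, and freeze it when the search gets lost. Initially $Y=1$. We claim that $Y$ is a supermartingale.

Consider a step from an object $x$ at which the search is not lost. Put
\[
i=i_t(x),\qquad u=\max\{f(x),i\},\qquad w=w_x(i)=q\gamma^{-(u-f(x))}.
\]
The step is a hit with probability at least $w/Q$. If a probe of order $j$ moves the search to $z\ne t$, then $f(z)\le j$ and $i_t(z)\ge i$. So $g$ increases by at most $(j-u)^+$, however ties are resolved. For $j>u$ we have $w_x(j)=w\gamma^{-(j-u)}$. The conditional expectation of the factor by which $Y$ changes is thus at most
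\begin{equation}\label{drift}
1-\frac wQ+w\sum_{j>u}\gamma^{-(j-u)}\big(e^{\theta(j-u)}-1\big)\le1-\frac wQ+A_1w\theta .
\end{equation}
Here $A_1$ is an absolute constant, because $e^{\theta v}-1\le\theta ve^{v/4}$ for $v\ge0$ and $e^{1/4}<\gamma$. The right side is at most $1$ once $A\ge A_1$, which proves the claim.

If the search gets lost before the next hit, then $Y$ reaches $e^{\theta W}\ge e^{\Lambda}$. By the maximal inequality, this has probability at most $e^{-\Lambda}=Q/(Q+K)$.
\end{IEEEproof}

We now count the steps. By \eqref{weights} and \eqref{lagx}, a step at level $i$ at which the search is not lost is a hit with probability at least $q\gamma^{-\lag_i(t)}/Q$. By Lemma~\ref{lem:hit} and \eqref{wait}, the expected number of these steps, over all levels, is at most
\begin{equation}\label{notlost}
16\,QW\sum_{i<k(t)}\gamma^{\lag_i(t)} .
\end{equation}

A hit at level $i$ is always accepted. It leads either to $t$ or to an object $z$ with $f(z)\le i\le i_t(z)$. Lemma~\ref{lem:escape} therefore applies after every hit that does not end the search. Allowing for the first hit, the expected number of hits made while lost is at most $1+4k(t)Q/(Q+K)$.

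While the search is lost, each step is a hit with probability at least $1/(4\Lambda Q(Q+k(t)))$. By \eqref{wait}, the expected number of such steps is at most
\begin{equation}\label{lost}
4\Lambda Q\,(Q+k(t))\Big(1+\frac{4k(t)Q}{Q+K}\Big)\le24\,Q^2\Lambda\,k(t).
\end{equation}

Neither \eqref{notlost} nor \eqref{lost} depends on $s$. Averaging over $t$ and applying Lemma~\ref{lem:lag} gives $\bar C_{\mathcal F}=O(Q^2\Lambda\bar k)$. Theorem~\ref{th:search} follows from \eqref{kK} and \eqref{params}.

\subsection{Proof of Theorem~\ref{th:lower}}\label{pf:lower}

The objects will be words, and the oracle will resolve ties so that a wrong prefix leads the search toward a decoy. A policy that reconsiders each letter only a few times often reaches the decoy. Once there, it does not know which letter is wrong.

\subsubsection{The alphabet}
Let $M=D^2$ and let $\Aa$ be a set of $D$ letters. The alphabet $\Sigma$ consists of a letter $o$, the letters $a\in\Aa$, and letters $v_m$ and $b_{a,m}$ for $a\in\Aa$ and $1\le m\le M$. Give weight $D^2$ to $o$ and to each $a$, weight $D$ to each $v_m$, and weight $1$ to each $b_{a,m}$. The total weight is $3D^3+D^2\le4D^3$. Let $p$ be the normalized distribution. Then
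\begin{equation}\label{pfacts}
p(\Aa)\ge\tfrac14,\qquad p(b_{a,m})=p(a)/M .
\end{equation}

Join $b_{a,m}$ to $v_m$ by an edge of length $2$, and to $a$ by an edge of length $4$. Join $o$ to every $v_m$ and every $a$ by edges of length $3$. Let $\delta$ be the shortest-path metric truncated at $8$. With $a'\ne a$ and $m'\ne m$, the distances are
\[
\begin{array}{c|ccccccccc}
 & o & a & a' & v_m & v_{m'} & b_{a,m} & b_{a',m} & b_{a,m'} & b_{a',m'}\\\hline
a & 3&0&6&6&6&4&8&4&8\\
v_m & 3&6&6&0&6&2&2&8&8\\
b_{a,m} & 5&4&8&2&8&0&4&8&8
\end{array}
\]

The doubling constant of $p$ lies in $(D,4D]$, as we now check.
\begin{itemize}
\item A ball containing $o$ or a letter of $\Aa$ has weight at least $D^2$, so doubling its radius multiplies its weight by at most $4D$.
\item Consider a ball of radius less than $3$ around $v_m$, or of radius in $[2,4)$ around $b_{a,m}$. It has weight at least $D$, and the doubled ball has weight at most $2D^2+2D$.
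\item A ball of radius less than $2$ around $b_{a,m}$ has weight $1$. The doubled ball has weight at most $D+1$, with equality for radius $1$.
\end{itemize}

For $\sigma\in\Sigma$, let $\prec_\sigma$ be the strict order of the letters by $\delta(\cdot,\sigma)$. When $\sigma=b_{a,m}$, we refine this order by breaking ties according to $\delta(\cdot,a)$. Let
\[
S_m=\{v_m\}\cup\{b_{a',m}:a'\in\Aa\}.
\]
These sets are disjoint from each other and from $\Aa$. Outside $S_m$, the table shows that $\delta(\cdot,b_{a,m})$ is a nondecreasing function of $\delta(\cdot,a)$. Hence
\begin{equation}\label{agree}
\prec_a\text{ and }\prec_{b_{a,m}}\text{ coincide on }\Sigma\setminus S_m .
\end{equation}

\subsubsection{The space}
For words $x,y\in\Sigma^{K_1}$ that first differ at position $i$, let $d(x,y)=8^{-i}\delta(x_i,y_i)$. This is a metric of diameter $1$. Indeed, consider the first position at which three distinct words do not all agree. Either their letters are distinct and the triangle inequality for $\delta$ applies, or the two longest sides of the triangle are equal.

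Let $J=\lfloor\log(K_1/K_0)\rfloor$, and add objects $\zeta_1,\dots,\zeta_J$. Place $\zeta_j$ at distance $2^{J-j+1}$ from every word and from every $\zeta_{j'}$ with $j'>j$. Set $\mu(\zeta_j)=2^{-j}$, and $\mu(x)=2^{-J}\prod_ip(x_i)$ for each word $x$.

Consider a word $x$ and a radius $R\in[8^{-i},8^{1-i})$, where $1\le i\le K_1$. The balls $B_x(R)$ and $B_x(2R)$ consist of the words that agree with $x$ before position $i$ and whose $i$th letter is within $8^iR$, respectively $2\cdot8^iR$, of $x_i$. For $R<8^{-K_1}$ both balls equal $\{x\}$. For $R\ge1$, and for all balls centered at some $\zeta_j$, doubling the radius at most doubles the mass. Thus $D<c\le4D$.

Every letter has probability between $1/(4D^3)$ and $1/(3D)$. The choice among the $\zeta_j$ and the set of words has entropy at most $2$. Since $K_0\le2^{-J}K_1<2K_0$, we get $H=\Theta(K_0\log c)$ and $\Hm=\Theta(K_1\log c)$.

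\subsubsection{The oracle}
Assign to every word $\tau$ of length less than $K_1$ an independent letter $\omega(\tau)$ with law $p$. The assignment $\omega$ determines a target $t=t(\omega)$ through $t_i=\omega(t_1\cdots t_{i-1})$. This target has the law of $\mu$ conditioned on the words.

Suppose that the current word $x$ and the proposed word $y\ne x$ have longest common prefix $\tau$, of length $i-1$. The oracle accepts $y$ if and only if $y_i\prec_{\omega(\tau)}x_i$. This answer is valid. If $\tau$ is a prefix of $t$, it respects the distances to $t$. Otherwise $d(x,t)=d(y,t)$. Answers involving some $\zeta_j$ are forced and do not depend on $\omega$.

Fix a memoryless policy and a source. Let $T$ be the expected cost, averaged over $\omega$.

\begin{lemma}\label{lem:lower}
We have $T\ge\frac{MK_1}{448}\ln(1+K_1/8)$.
\end{lemma}

This lemma implies the theorem. Average it over the source. For each word $t$, fix an assignment $\omega$ with $t(\omega)=t$ that maximizes the expected cost. For the targets $\zeta_j$, resolve ties in any fixed way. The resulting deterministic oracle gives $\bar C_{\mathcal F}\ge2^{-J}\frac{MK_1}{448}\ln(1+K_1/8)$, and $2^{-J}K_1\ge K_0$.

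\begin{IEEEproof}[Proof of Lemma~\ref{lem:lower}]
We may assume $T<\infty$, so that the search ends almost surely for every $\omega$. Fix $\omega$ and write $t=t(\omega)$. For each position $i$ with $t_i\in\Aa$ and each $m$, let
\[
Z_{i,m}=\{y\in\Sigma^{K_1}:y_1\cdots y_{i-1}=t_1\cdots t_{i-1},\ y_i\in S_m\}.
\]
A word in $Z_{i,m}$ first differs from $t$ at position $i$, so these sets are disjoint. Let $\phi_{i,m}$ be the probability, under $\omega$, that neither the source nor any proposal lies in $Z_{i,m}$.

\emph{Step 1: reaching a decoy is expensive.} Let $\omega^{i,m}$ be obtained from $\omega$ by changing $\omega(t_1\cdots t_{i-1})$ from $a=t_i$ to $b_{a,m}$. Its target lies in $Z_{i,m}$. By \eqref{agree}, the oracles for $\omega$ and $\omega^{i,m}$ agree on all pairs of objects outside $Z_{i,m}$.

Under $\omega^{i,m}$, the search therefore reaches $t$ with probability at least $\phi_{i,m}$. It then remains at $t$ at least until it proposes an element of $Z_{i,m}$. So it makes at least $\phi_{i,m}/\ell_t(Z_{i,m})$ proposals in expectation from words that first differ from its target at position $i$. (We read $0/0$ as $0$.)

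For fixed $i$, the map $(\omega,m)\mapsto\omega^{i,m}$ is injective, and $\Pr(\omega^{i,m})=\Pr(\omega)/M$ by \eqref{pfacts}. Different values of $i$ count different proposals. Consequently,
\begin{equation}\label{decoy}
T\ge\frac1M\,\E\sum_{i:\,t_i\in\Aa}\ \sum_{m=1}^M\frac{\phi_{i,m}}{\ell_t(Z_{i,m})}.
\end{equation}

\emph{Step 2: a fast search misses many of the sets $Z_{i,m}$.} Condition on $\omega$ and on the sequence $\Gamma$ of objects that the search visits. Let $I$ be the set of pairs $(i,m)$ such that $t_i\in\Aa$ and $\Gamma$ avoids $Z_{i,m}$.

Suppose that $t_i=a\in\Aa$. Once the current word has prefix $t_1\cdots t_{i-1}$, it keeps this prefix, and each change of its $i$th letter strictly decreases $\delta(\cdot,a)$. This function takes only three values on $\bigcup_mS_m$. Hence $\Gamma$ meets $Z_{i,m}$ for at most three values of $m$, and
\begin{equation}\label{sizeI}
|I|\ge(M-3)\,|\{i:t_i\in\Aa\}| .
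\end{equation}

For $x\ne t$ in $\Gamma$, let $\alpha_x$ be the probability that a draw from $\ell_x$ is accepted. Let $\beta_x^{i,m}$ be the probability that it lies in $Z_{i,m}$ and is rejected. Put
\[
X=\sum_x\frac1{\alpha_x},\qquad \xi_{i,m}=\sum_x\frac{\beta_x^{i,m}}{\alpha_x},
\]
where both sums run over the objects $x\ne t$ of $\Gamma$. The rejected proposals at $x$ are independent of which proposal is eventually accepted. So $X$ is the conditional expected cost, and $\E X=T$. For the same reason, if $(i,m)\in I$, the conditional probability of the event defining $\phi_{i,m}$ is
\[
\prod_x\frac{\alpha_x}{\alpha_x+\beta_x^{i,m}}\ge e^{-\xi_{i,m}}.
\]

Since the sets $Z_{i,m}$ are disjoint, $\sum_I\xi_{i,m}\le X$ and $\sum_I\ell_t(Z_{i,m})\le1$. For nonempty $I$, two applications of the arithmetic--geometric mean inequality give
\begin{equation}\label{amgm}
\sum_{I}\frac{e^{-\xi_{i,m}}}{\ell_t(Z_{i,m})}
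\ge|I|\,e^{-X/|I|}\Big(\prod_I\ell_t(Z_{i,m})\Big)^{-1/|I|}
\ge|I|^2e^{-X/|I|}.
\end{equation}

\emph{Step 3: solving for $T$.} The number of positions with $t_i\in\Aa$ is at most $K_1$ and has mean at least $K_1/4$. It is thus at least $K_1/8$ with probability at least $1/7$, and in that case \eqref{sizeI} gives $|I|\ge MK_1/16$. By Markov's inequality, $X\le14T$ with probability at least $13/14$. Both events hold with probability at least $1/14$. By \eqref{decoy} and \eqref{amgm},
\[
T\ge\frac1{14M}\Big(\frac{MK_1}{16}\Big)^2\exp\Big(-\frac{224\,T}{MK_1}\Big).
\]
With $u=224\,T/(MK_1)$, this says $ue^u\ge K_1/16$. Since $e^{2u}\ge1+2ue^u$, we obtain $2u\ge\ln(1+K_1/8)$, as required.
\end{IEEEproof}

\section{Extension to Short Local Edges}\label{sec:ext}

In content search, a rejected proposal leaves the label unchanged. In greedy forwarding, the message instead follows a local edge, and may arrive at an unrelated label. When local edges are short, smoothing the labels removes this difficulty.

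\begin{theorem}\label{th:short}
Suppose that distinct objects are at distance at least $1$ and that every local edge has length at most $r$. Then there are distributions $\ell_x$, giving one independent shortcut per object, such that for every demand with target distribution $\mu$,
\[
\bar C_{\mathcal S}=O\bigg(c^2\Big(1+\frac H{\log c}\Big)\Big[c^2\log\Big(1+\frac{\Hm}{c^2\log c}\Big)+\log r\Big]\bigg).
\]
\end{theorem}

\begin{IEEEproof}
Take $W=\lceil AQ\Lambda+10\ln r\rceil$ and $q=1/(4W)$. Use the weights \eqref{weights} with
\[
f(x)=\min_{y\in\Nn}\Big(L(y)+\frac{d(x,y)}{Wr}\Big).
\]
Then $0\le f\le L$ and $|f(x)-f(x')|\le d(x,x')/(Wr)$.

Call an index $i$ \emph{fine} for $t$ if $\rho_i(t)<Wr$, and \emph{coarse} otherwise. The coarse indices precede the fine ones. Let $\Jj(x)$ be the set of levels $i_t(x)$ that are fine for $t$, as $t$ ranges over the targets other than $x$. At $x$, we give each order in $\Jj(x)$ an \emph{extra} probability $q$. With the remaining probability, the shortcut is a loop.

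\emph{The extra probes.} Let $j\in\Jj(x)$, with corresponding target $t$. Since $1\le d(x,t)<\rho_j(t)/3$, inequality \eqref{lip} gives $2<\rho_j(x)<\frac43\rho_j(t)<\frac43Wr$. For $j'<j$, \eqref{lip} and \eqref{halve} give $\rho_{j'}(x)>\frac53\rho_j(t)>\frac54\rho_j(x)$. Therefore
\[
|\Jj(x)|\le1+5\ln(Wr)\le W,\qquad\sum_{j\in\Jj(x)}\rho_j(x)\le7Wr .
\]
The extra probabilities thus sum to at most $1/4$, so $\ell_x$ is well defined.

A probe of order $j\ge1$ draws $y$ within distance $4\rho_j(x)$ of $x$. By \eqref{net}, \eqref{halve} and \eqref{lip}, it returns an object within $5\rho_j(x)$ of $x$. Following an extra probe of order $j$ therefore changes $f$ by at most $\eta_j=5\rho_j(x)/(Wr)$, where $\eta_j\le7$ and $\sum_{j\in\Jj(x)}\eta_j\le35$.

Now fix $s$ and $t$, and draw the shortcuts as the message reaches them. Say that the message is \emph{lost} at $x$ if $i_t(x)$ is coarse and $f(x)\ge i_t(x)+W$. There are three kinds of hops.

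\emph{Hops at fine levels.} Each is a hit with probability at least $q/Q$. By \eqref{wait}, their expected number is at most $16QWk(t)$.

\emph{Hops at coarse levels, while not lost.} Let $i=i_t(x)$ be coarse, and suppose that $m=\lfloor i-f(x)\rfloor\ge1$. Let $y$ attain the minimum defining $f(x)$, and put $l=i-m-L(y)$. Then $l\ge d(x,y)/(Wr)\ge0$, so
\[
d(y,t)\le lWr+d(x,t)<(l+\tfrac13)\rho_i(t).
\]
Thus \eqref{lagdef} holds. In all cases, $i-f(x)<\lag_i(t)+1$. The expected number of these hops is at most $\gamma$ times \eqref{notlost}.

\emph{Hops while lost.} We first check that Lemma~\ref{lem:escape} still holds. In its proof, also set $Y$ to zero on reaching a fine level, and let $w$ denote the weight \eqref{weights} without the extra probability. There are two new ways for $g$ to increase. A local edge increases it by at most $1/W=4q$, and an extra probe by at most $\eta_j$.

If $f(x)\le i-7$, neither of these increases $g$. Otherwise $w\ge q\gamma^{-7}$, and together they add at most
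\[
(e^{4q\theta}-1)+q\sum_{j\in\Jj(x)}(e^{\theta\eta_j}-1)\le78\,q\theta\le78\gamma^7w\theta
\]
to \eqref{drift}. So $Y$ is still a supermartingale if $A\ge A_1+78\gamma^7$, and the lemma holds.

Consider a hit at level $i$, where $i+1$ is coarse. By Lemma~\ref{lem:hit}, its endpoint is closer to $t$ than the current object by at least $Wr/16>r$. It beats every local neighbor, so the message follows the shortcut and Lemma~\ref{lem:escape} applies afterwards. This covers all hits at coarse levels, except for at most four at the last one. The expected number of hits made while lost is therefore at most $5+4k(t)Q/(Q+K)$. As in \eqref{lost}, the expected number of hops made while lost is $O(Q^2\Lambda k(t))$.

Adding the three contributions and applying Lemma~\ref{lem:lag} gives $\bar C_{\mathcal S}=O(QW\bar k)$, which is the stated bound.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

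For a bounded doubling constant, memoryless search through comparisons has worst-case cost of order $H\log\Hm$. Giving up the history thus costs a factor $\log\Hm$, rather than $\Hm$.

Several questions remain. Our upper and lower bounds differ by a factor $O(c^2)$, and we do not know the right power of $c$. The lower bound uses the oracle's freedom to resolve ties, so it does not cover metrics without ties. Our proposal distributions are computed from distances, whereas those of~\cite{kim} need only $\mu$ and the orderings by distance; a version based on orderings alone would be useful. Finally, Theorem~\ref{th:lower} does not apply to small-world networks, where $O(\log n)$ hops are possible on grids~\cite{flammini}. We do not know whether the factor $\log\Hm$ in Theorem~\ref{th:short} is necessary, or whether its restriction on local edges can be dropped.

\end{document}
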